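# Staggered Dropout: Joint Agent Selection and Policy Synthesis for All Team Sizes at Once in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information a sensing team loses when its policies must be fixed before its size is known. A *roster* ranks the agents of a Dec-POMDP and gives each of them one policy. Under budget $k$, the first $k$ agents are deployed unchanged, and we compare them with the best $k$ agents selected and planned from scratch. The greedy IMAS² algorithm of Shi et al. produces a roster whose worst-case ratio is $1/2$. We show that a random roster attains $1-1/e-\varepsilon$ in expectation for every $k$ simultaneously. No efficient algorithm can beat $1-1/e$ even when $k$ is known, unless NP = RP. Our algorithm replans one agent at a time against randomly masked teammates. Randomization is necessary: a fixed roster of deterministic policies cannot guarantee more than $(\sqrt5-1)/2<1-1/e$. If agents join in a prescribed order, private randomization within their policies suffices. The main theorem holds for any monotone submodular function on any matroid.

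## 1 Introduction

Perception policies are expensive to train, and the number of agents available to run them is often settled late. A fleet may divert vehicles to another task, and a sensor network may be installed in phases. The best policy for an agent depends on this number. Working alone, it should watch the most informative region. In a large team, it may do better to watch a region that only it can see.

Shi, Suttle, Dorothy and Fu [1] select agents and synthesize their policies jointly for a given budget $k$. Their IMAS² algorithm never revises a policy, so its output for $k$ is part of its output for $k+1$. This suggests the following question: "If each agent receives one rank and one policy, to be used at every team size, how close can the team stay to one optimized for its actual size?"

**Related work.** Mutual information is submodular for conditionally independent observations [2], and [1] applies this to Dec-POMDPs. The $(1-1/e)$ guarantee in [1] assumes that consecutive greedy gains differ by a factor of at most $(k+1)/k$. Without this assumption, the classical guarantee for greedy selection in a matroid is $1/2$ [4], and it holds for every prefix. Continuous greedy [5], non-oblivious local search [6] and a Poisson swap process [7] reach the optimal ratio $1-1/e$ [8], but for one budget given in advance.

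Solutions that are good at every size are the subject of incremental maximization [9]. Unlike dynamic algorithms, such solutions may never replace an element. If each agent has only one policy, greedy attains $1-1/e$ at every size [3], and Bienkowski et al. [10] recently obtained $1/1.373$ using unlimited computation. Those results do not cover mutually exclusive choices, such as two policies for the same agent. Robust matchings [11, 12] allow such conflicts but have additive objectives.

Asadpour et al. [13] approximate the best ranking for a weighted sum of submodular prefix values. Their benchmark is a single ranking, whereas ours is reoptimized for each size. Fujii [14] studies the loss from acting without knowing the other agents' types. He obtains $1-1/e$ for independent types and $\Theta(1/\sqrt N)$ for correlated types, and an unknown team size makes availability correlated. To our knowledge, $1/2$ was the best guarantee for all sizes at once, both for rosters and for general matroids.

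**Our contributions.** First, for any distribution of the budget, we compute a roster that obtains a $1-1/e-\varepsilon$ fraction of the expected reoptimized value (Theorem 1). It uses $N\ln(1/\varepsilon)$ replanning steps in expectation, where IMAS² uses $N$ to rank all $N$ agents. Second, we obtain this ratio for every budget simultaneously (Theorem 2), and for every matroid (Corollary 1). Third, for a prescribed order of agents, one stochastic policy per agent suffices (Theorem 3). Finally, we show that some randomization is necessary (Proposition 2).

We borrow replacement at Poisson times from Ganz Rozenman et al. [7], and potentials based on random subsets from [5, 6]. The use of exponential weights to handle many objectives is also standard [15]. The new ingredient is a staggered schedule, with a separate retention probability for each position, together with a potential that collects value from a different optimal team in each stage.

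**Assumptions and Scope.** We treat inference of the environment trajectory under the independence conditions of [1]. As in that paper, single-agent planning is a subroutine, and we allow it to be approximate. Guarantees for random rosters are in expectation, for a budget chosen independently of the draw. We make no claim about coupled dynamics or secret inference.

## 2 Preliminary

**Notations.** Let $[N]=\{1,\dots,N\}$, with $N\ge2$. For a set function $f$, write $f(b\mid S)=f(S\cup\{b\})-f(S)$. If $f$ is monotone and submodular, then $f(b\mid S)$ is nonnegative and nonincreasing in $S$, and

$$f(O)\le f(S)+\sum_{o\in O}f(o\mid S).\tag{1}$$

We consider a finite-horizon Dec-POMDP with agents $[N]$ and finite state, action and observation spaces. A policy maps an agent's own history to a distribution over its actions.

**Assumption 1.** The state is $(s_e,s_1,\dots,s_N)$, and its components are initially independent. The environment state $s_e$ follows an uncontrolled Markov chain. The transition of $s_j$ depends only on $s_j$ and the action of agent $j$. The observation of agent $j$ depends only on $(s_e,s_j)$. All these draws use independent randomness.

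Let $X$ be the environment trajectory and $Y_j$ the record of observations and actions of agent $j$. Summing over local state trajectories gives, for any $K\subseteq[N]$,

$$\Pr\big(x,(y_j)_{j\in K}\big)=\Pr(x)\prod_{j\in K}\rho_{\pi_j}(y_j)\,Q_j(y_j\mid x).\tag{2}$$

Here $\rho_{\pi_j}(y_j)$ is the product of the action probabilities along $y_j$, and $Q_j$ does not depend on any policy.

## 3 Rosters for Multi-Agent Active Perception

### 3.1 Information Gathered by a Team

A *unit* is a pair $a=(j,\pi)$ of an agent and a policy. A *team* is a set of units with distinct agents. For any finite set $S$ of units, generate their records $Y_S$ independently given $X$, and put

$$f(S)=I(X;Y_S).$$

For a team, this is the objective of [1]. Sets that repeat an agent appear only in the analysis. The following facts are standard [2, 18].

**Lemma 1.** (a) The function $f$ is monotone and submodular, and $f(\varnothing)=0$.

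(b) Suppose each member of a team independently draws its policy from a finite set. Then there is one stochastic policy per member whose joint information equals the expected value of $f$ over these draws.

*Proof.* See appendix.

### 3.2 Planning Before the Team Size Is Known

A *list* is a sequence $A=(a_1,\dots,a_k)$ of units with distinct agents. We write $A_l=\{a_1,\dots,a_l\}$. A *roster* is a list of length $N$. We consider two settings:

- In the *free order* setting, any agent may occupy any position.
- In the *prescribed order* setting, a list must place agent $i$ in position $i$. This models agents that arrive in a known order, or leave in the reverse order.

Let $\mathrm{OPT}_k$ be the maximum of $f(A_k)$ over lists of length $k$, which exists by compactness. In the free order setting, this is the optimum of the joint selection and synthesis problem of [1]. We assume $\mathrm{OPT}_1>0$. Otherwise all agents, or the leading agents of the prescribed order, are uninformative and can be discarded.

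**Problem 1.** Find a possibly random roster $A$ such that $\mathbb E f(A_k)\ge r\,\mathrm{OPT}_k$ for all $k\in[N]$, with $r$ as large as possible.

A unit $b$ *fits* position $i$ of a list $A$ if replacing $a_i$ by $b$ gives a list.

**Lemma 2.** Let $A$ and $O$ be lists of length $k$. The units of $O$ can be numbered $o_1,\dots,o_k$ so that $o_i$ fits position $i$ of $A$ for every $i$.

*Proof.* If a unit of $O$ has the same agent as $a_i$, give it index $i$. The remaining units have agents that do not occur in $A$, and they can take the remaining indices in any order. ∎

## 4 Approximation Algorithms for All Team Sizes

A *dropout law* for position $i$ of $A$ generates a random subset $S$ of the other units. It draws a cutoff $L$ from a given distribution, then keeps each $a_l$ with $l\le L$ and $l\ne i$ independently with a given probability.

**Assumption 2.** We can evaluate $f$ on teams. For some $\beta\in(0,1]$, a procedure Replan takes a list, a position $i$ and a dropout law. It returns a unit $b$ that fits position $i$ and satisfies

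$$\mathbb E_S f(b\mid S)\ge\beta\,\mathbb E_S f(o\mid S)\quad\text{for every unit $o$ that fits position $i$.}$$

An iteration of IMAS² amounts to appending a position and calling Replan on it, with $\beta=1$ and no teammate dropped. Let $G$ be the roster built in this way with a general $\beta$. The argument of [4] gives the following bound.

**Lemma 3.** For every $k$, $\mathrm{OPT}_k\le(1+1/\beta)f(G_k)$.

*Proof.* Apply Lemma 2 to the first $k$ entries of $G$ and an optimal list of length $k$. Then $o_i$ was a candidate in iteration $i$, so
$$f(o_i\mid G_k)\le f(o_i\mid G_{i-1})\le\big(f(G_i)-f(G_{i-1})\big)/\beta.$$
Sum over $i$ and use (1). ∎

### 4.1 Staggered Dropout and Its Performance Guarantee

Let $\lambda$ be a probability distribution on $[N]$ with positive entries, and let $\delta\in(0,1)$. Define

$$\alpha=1-e^{-\beta(1-\delta)},\qquad \Lambda_i=\sum_{l\ge i}\lambda_l,\qquad \tau_i=1-\Lambda_i,$$

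with $\Lambda_{N+1}=0$. The algorithm uses a planning clock $\tau\in[0,1]$, unrelated to time in the Dec-POMDP. *Stage* $k$ is the interval $[\tau_k,\tau_{k+1})$, which has length $\lambda_k$. During this stage the list has length $k$.

For $\tau\ge\tau_i$, position $i$ has a weight and a retention probability,

$$w_i(\tau)=\Lambda_i-\alpha(1-\tau),\qquad p_i(\tau)=1+\frac1\beta\ln\frac{w_i(\tau)}{\Lambda_i}.\tag{3}$$

The weight is positive. With a dot denoting the derivative in $\tau$,

$$p_i(\tau_i)=\delta,\qquad p_i(1)=1,\qquad \dot w_i=\alpha,\qquad w_i\,\dot p_i=\alpha/\beta.\tag{4}$$

In stage $k$, put $c_l=\lambda_l$ for $l<k$ and $c_k=w_k(\tau)$. Then $\sum_{l=i}^k c_l=w_i$.

Let $R$ contain each $a_l$, $l\le k$, independently with probability $p_l(\tau)$. The dropout law for position $i$ is the law of

$$S_i=(R\cap A_L)\setminus\{a_i\},\qquad \Pr(L=l)=c_l/w_i\quad(i\le l\le k),\tag{5}$$

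where $L$ is independent of $R$.

> **Algorithm 1: Staggered Dropout**
>
> **Require:** budget distribution $\lambda$, parameter $\delta$.
>
> 1. Start with the empty list $A$.
> 2. For $k=1,\dots,N$:
>    - Append any unit that keeps $A$ a list.
>    - For each $i\le k$, draw an independent Poisson process on stage $k$ with intensity $\dot p_i/p_i$.
>    - Visit all points in increasing order. At a point $\tau$ of process $i$, replace $a_i$ by the output of Replan for position $i$ under the law (5).
> 3. Return $A$.

The analysis uses two quantities, defined for $\tau$ in stage $k$ and a list $A$ of length $k$:

$$\Phi(\tau,A)=\sum_{l\le k}c_l\,\mathbb E f(R\cap A_l),\qquad D(\tau,A)=\mathbb E f(R)+\frac1\beta\sum_{i\le k}\mathbb E f(b_i\mid S_i).\tag{6}$$

Here $b_i$ is the unit that would replace $a_i$ at time $\tau$. It may depend on the law of $S_i$, but it is independent of the sample $S_i$.

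The schedule (3) makes $\Phi$ grow at expected rate exactly $\alpha D$ within each stage. Moreover, $D\ge\mathrm{OPT}_k$ for *every* list of length $k$. Stage $k$ therefore adds at least $\alpha\lambda_k\mathrm{OPT}_k$ in expectation, whatever the earlier stages did.

Let $A(\tau)$ be the list held at time $\tau$, and put

$$U_k=\frac1{\lambda_k}\int_{\tau_k}^{\tau_{k+1}}\mathbb E\,D(\tau,A(\tau))\,d\tau .$$

**Proposition 1.** (a) For any possibly randomized rule that chooses fitting replacements, the output of Algorithm 1 satisfies
$$\sum_k\lambda_k\,\mathbb E f(A_k)\ge\alpha\sum_k\lambda_kU_k.$$

(b) Under Assumption 2, $D(\tau,A)\ge\mathrm{OPT}_k$ throughout stage $k$. In particular, $U_k\ge\mathrm{OPT}_k$.

*Proof.* See appendix.

**Theorem 1.** In either setting, under Assumptions 1 and 2, Algorithm 1 makes $N\ln(1/\delta)$ calls to Replan in expectation. Its output satisfies

$$\sum_k\lambda_k\,\mathbb E f(A_k)\ \ge\ (1-e^{-\beta}-\delta)\sum_k\lambda_k\,\mathrm{OPT}_k .$$

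*Proof.* The expected number of calls for position $i$ is $\int_{\tau_i}^1(\dot p_i/p_i)\,d\tau=\ln(1/\delta)$. The bound follows from Proposition 1 and $\alpha\ge1-e^{-\beta}-\delta$. ∎

**Remark 1.** The benchmark $\sum_k\lambda_k\mathrm{OPT}_k$ need not be attainable by any roster (Section 5). Approximating the best roster within $1-1/e$ would therefore not give Theorem 1.

### 4.2 Removing the Budget Distribution

To serve every budget, we run Algorithm 1 repeatedly and move weight toward budgets that have been served poorly. We cannot measure the shortfall against $\mathrm{OPT}_k$, because that value is hard to estimate. We measure it against $U_k$, which is an upper bound on $\mathrm{OPT}_k$ and can be sampled during the run.

**Theorem 2.** In either setting, under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ one can draw a roster $A$ such that

$$\mathbb E f(A_k)\ \ge\ (1-e^{-\beta}-\varepsilon)\,\mathrm{OPT}_k\qquad\text{for all }k\in[N].$$

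The expected number of calls to Replan and evaluations of $f$ is $O\big(\beta^{-4}\varepsilon^{-2}N^3\log N\,\log(2/\varepsilon)\big)$.

*Proof.* See appendix.

**Corollary 1.** Let $f$ be a monotone submodular function with $f(\varnothing)=0$ on the ground set of a matroid with $n$ elements and rank $N$. With an expected number of value and independence queries polynomial in $n$ and $1/\varepsilon$, one can draw an ordered basis $(a_1,\dots,a_N)$ such that, for all $k\le N$,

$$\mathbb E f(\{a_1,\dots,a_k\})\ge(1-1/e-\varepsilon)\max\{f(O):O\text{ independent},\ |O|\le k\}.$$

*Proof.* See appendix.

### 4.3 Policy Synthesis Under Dropout

**Replanning one agent.** For a candidate agent $j$, maximizing $\mathbb E_S f((j,\pi_\theta)\mid S)$ is equivalent to minimizing $\mathbb E_S H(X\mid Y_S,Y_j)$. By (2), the posterior of $X$ given fixed records does not depend on $\theta$. For differentiable policies with positive action probabilities, it follows that

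$$\nabla_\theta\,\mathbb E_S H(X\mid Y_S,Y_j)=\mathbb E_{S,y}\big[H(X\mid Y_S=y_S,Y_j=y_j)\,\nabla_\theta\ln\rho_{\pi_\theta}(y_j)\big].$$

This is the gradient used in [1], with a fresh mask of the teammates' records in each rollout. Masks are used only in training. Gradient descent is a heuristic for Replan, and we do not claim that it achieves any particular $\beta$.

**Randomizing privately.** Theorem 2 draws the whole roster at once. For a prescribed order, no joint draw is needed.

**Theorem 3.** In the prescribed order setting, under Assumption 1, there exist stochastic policies $\pi_1,\dots,\pi_N$ such that

$$I(X;Y_1,\dots,Y_k)\ge(1-1/e)\,\mathrm{OPT}_k\qquad\text{for all }k\in[N].$$

*Proof.* See appendix. The proof uses a fixed point and establishes existence only.

## 5 Examples

We examine the limits of these guarantees on two families of instances that can be analyzed exactly.

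**One steerable sensor and many fixed sensors.** Let $1\le n<m$. The environment is a static pair $(W,V)$ of independent uniform strings of $m$ and $n$ bits. Agent 1 initially observes nothing. Its single action moves it to a local state that reveals either $W$ or $V$. For $i\in[m]$, agent $i+1$ sees the $i$-th bit of $W$. In either setting, measuring information in bits,
$$N=m+1,\qquad \mathrm{OPT}_1=m,\qquad \mathrm{OPT}_N=m+n.$$

**Proposition 2.** On this family:

(a) The ratio of IMAS² comes arbitrarily close to $1/2$.

(b) A fixed roster of deterministic policies cannot guarantee a ratio above $(\sqrt5-1)/2\approx0.618$ for all $k$.

(c) A random roster cannot guarantee a ratio above $4/5$ for all $k$.

*Proof.* Let $q$ be the overall probability that agent 1 reads $V$. Every roster, random or not, satisfies

$$\mathbb E f(A_1)\le(1-q)m+qn,\qquad \mathbb E f(A_N)=m+qn .$$

For (a), IMAS² chooses $q=0$. With $n=m-1$, its ratio at $k=N$ is $m/(2m-1)$.

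For (b), we have $q\in\{0,1\}$, so the guarantee is at most $\max\{n/m,\ m/(m+n)\}$. Both terms tend to $(\sqrt5-1)/2$ when $n/m$ does.

For (c), take $m=2n$. The guarantee is at most $\min\{1-q/2,\ (2+q)/3\}\le4/5$. ∎

Part (b) holds regardless of computing power. Without a choice of policies, deterministic greedy attains $1-1/e\approx0.632$ at every size. Giving a single agent two actions makes that ratio impossible without randomization.

**Sensors with fixed schedules.** Let the environment keep a time counter and produce a fresh uniform bit at each step. Agent $j$ has one action and sees the bits produced at the times in a set $C_j$. Then $f$ is the size of a union of the sets $C_j$.

Replan takes polynomial time with $\beta=1$, because the probability that $S$ misses a given bit is a sum of products with one term per cutoff. Feige [8] proved that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish instances in which $k$ sets cover everything from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction. Thus, unless NP = RP, no polynomial-time algorithm improves the constant $1-1/e$ in the free order setting, even for one known budget.

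## 6 Conclusion

Fixing ranks and policies before the team size is known costs nothing in the worst-case ratio achievable by efficient algorithms, provided that the roster may be random. The algorithm needs only single-agent replanning against masked teammates. It needs no condition on successive marginal gains.

Three questions remain open. With unlimited computation, the best ratio for random rosters lies in $[1-1/e,\,4/5]$. For fixed rosters of deterministic policies, it lies in $[1/2,\,(\sqrt5-1)/2]$. We have determined neither constant. We also do not know whether one fixed ranking with stochastic policies attains $1-1/e$ in the free order setting.

## A Proofs of the Lemmas, Propositions and Theorems

**Proof of Lemma 1.** (a) For $b\notin S$, conditional independence gives
$$f(b\mid S)=I(X;Y_b\mid Y_S)=H(Y_b\mid Y_S)-H(Y_b\mid X).$$
This is nonnegative and nonincreasing in $S$.

(b) The factors $\rho_{\pi_j}$ in (2) cancel from the posterior of $X$. Hence
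$$H(X\mid Y_K)=\sum_y\psi(y)\prod_{j\in K}\rho_{\pi_j}(y_j)$$
for a function $\psi$ that does not depend on the policies. The information is thus affine in each $\rho_{\pi_j}$.

A convex combination of functions $\rho_\pi$ equals $\rho_{\bar\pi}$ for a single policy $\bar\pi$. To define it, average the partial products of action probabilities along each history, and let $\bar\pi$ be the ratio of successive averages. Where a denominator vanishes, choose $\bar\pi$ arbitrarily. ∎

**Proof of Proposition 1.** Fix $\tau$ in stage $k$ and a list $A$ of length $k$. Write $g_i(b)=\mathbb E f(b\mid S_i)$.

(a) Condition on whether $a_i\in R$. By (5),

$$\Phi(\tau,A)=\sum_{l\le k}c_l\,\mathbb E f\big((R\cap A_l)\setminus\{a_i\}\big)+p_i\,w_i\,g_i(a_i).\tag{7}$$

Regard $\Phi$ as a function of the list and of the separate variables $(c_l)$ and $(p_l)$, with $w_i=\sum_{l\ge i}c_l$. Neither the first sum in (7) nor the function $w_ig_i(\cdot)$ involves $a_i$ or $p_i$. This has two consequences:

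- The partial derivative is $\partial\Phi/\partial p_i=w_ig_i(a_i)$.
- Replacing $a_i$ by $b_i$ changes $\Phi$ by $p_iw_i\big(g_i(b_i)-g_i(a_i)\big)$.

Within stage $k$, the only coefficient that varies is $c_k$, and $\dot c_k=\alpha$. By (4), between replacements,

$$\partial_\tau\Phi=\alpha\,\mathbb E f(R)+\sum_{i\le k}\dot p_iw_ig_i(a_i)=\alpha\,\mathbb E f(R)+\frac\alpha\beta\sum_{i\le k}g_i(a_i).\tag{8}$$

Replacements contribute the expected rate of change

$$\sum_{i\le k}\frac{\dot p_i}{p_i}\,p_iw_i\big(\mathbb E g_i(b_i)-g_i(a_i)\big)=\frac\alpha\beta\sum_{i\le k}\big(\mathbb E g_i(b_i)-g_i(a_i)\big).\tag{9}$$

The sum of (8) and (9) is $\alpha D(\tau,A)$. The intensities, $\Phi$ and $\partial_\tau\Phi$ are bounded, since $p_i\ge\delta$, $w_i\ge(1-\alpha)\Lambda_i$ and $0\le f\le H(X)$. The compensation formula for Poisson processes therefore applies. It shows that the expected increase of $\Phi$ during stage $k$ is $\alpha\lambda_kU_k$.

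At time $\tau_{k+1}$, for $k<N$, a unit is appended. The coefficient $c_k=w_k$ splits into $c_k=\lambda_k$ and $c_{k+1}=w_{k+1}=w_k-\lambda_k$. Hence $\Phi$ changes by
$$w_{k+1}\,\mathbb E\big[f(R\cap A_{k+1})-f(R\cap A_k)\big]\ge0 .$$

Initially $\Phi\ge0$. At $\tau=1$, all $p_i$ equal $1$ and $c_N=\lambda_N$, so $\Phi=\sum_k\lambda_kf(A_k)$. Adding the increases proves (a).

(b) Number an optimal list of length $k$ as $o_1,\dots,o_k$ by Lemma 2. Since $S_i\subseteq R$, diminishing returns and (1) give

$$\mathbb E f(R)+\sum_{i\le k}g_i(o_i)\ \ge\ \mathbb E\Big[f(R)+\sum_{i\le k}f(o_i\mid R)\Big]\ \ge\ \mathrm{OPT}_k .\tag{10}$$

Each $o_i$ fits position $i$, so Assumption 2 gives $g_i(b_i)/\beta\ge g_i(o_i)$. Thus $D\ge\mathrm{OPT}_k$. ∎

**Proof of Theorem 2.** Set $\delta=\varepsilon/2$. Compute the greedy roster $G$ and put $M_k=f(G_k)$. By Lemma 3,
$$0<M_k\le\mathrm{OPT}_k\le2M_k/\beta .$$

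*Sampling $U_k$.* During a run of Algorithm 1, do the following for each $k$, using fresh randomness. Choose $\tau$ uniformly in stage $k$ and $i$ uniformly in $[k]$. Call Replan for position $i$ of $A(\tau)$ to obtain $b_i$, without making the replacement. Then sample $R$ and $S_i$, and record
$$\hat U_k=f(R)+\frac k\beta\,f(b_i\mid S_i).$$
By (6), $\mathbb E\hat U_k=U_k$.

Both $R$ and $S_i\cup\{b_i\}$ are contained in lists of length $k$. Hence $0\le\hat U_k\le(2N/\beta)\,\mathrm{OPT}_k$, and
$$z_k=\frac{f(A_k)-\alpha\hat U_k}{M_k}\in[-B,B],\qquad B=4N/\beta^2,$$
where $A$ is the output of the run.

*Choosing the distributions.* Perform $J=\lceil2B^2\delta^{-2}\ln N\rceil$ runs, and put $\gamma=B^{-1}\sqrt{2\ln N/J}$. Run $r$ uses the probability vectors

$$q^r_k\propto\exp\Big(-\gamma\sum_{s<r}z^s_k\Big),\qquad \lambda^r_k\propto q^r_k/M_k ,$$

and produces a roster $A^r$ and a vector $z^r$. Output the roster of a uniformly chosen run.

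*Analysis.* The exponential weights bound [16, Theorem 2.2], rescaled to losses in $[-B,B]$, states that for every sequence $z^1,\dots,z^J$ and every $k$,

$$\frac1J\sum_r z^r_k\ \ge\ \frac1J\sum_r\langle q^r,z^r\rangle-B\sqrt{\frac{2\ln N}{J}} .\tag{11}$$

The last term is at most $\delta$ in absolute value.

Condition on the runs before $r$. Then $\langle q^r,z^r\rangle$ is a fixed positive multiple of $\sum_k\lambda_k^r\big(f(A^r_k)-\alpha\hat U^r_k\big)$. Its conditional expectation is nonnegative by Proposition 1(a). The conditional expectation of $\hat U_k^r$ is at least $\mathrm{OPT}_k$ by Proposition 1(b). Taking expectations in (11) gives

$$\frac1J\sum_r\mathbb E f(A^r_k)\ \ge\ \alpha\,\mathrm{OPT}_k-\delta M_k\ \ge\ (1-e^{-\beta}-\varepsilon)\,\mathrm{OPT}_k .$$

Each run uses $N(1+\ln(1/\delta))$ calls in expectation and $O(N)$ evaluations, which gives the stated total. ∎

**Proof of Corollary 1.** The cases $N\le1$ and $\mathrm{OPT}_1=0$ are trivial. Otherwise, call a sequence of distinct elements a list if it forms an independent set. Every prefix of a list is a list, and every list shorter than $N$ can be extended.

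Brualdi [17] proved that any two bases $P,O$ of a matroid admit a bijection $\sigma:P\setminus O\to O\setminus P$ such that $(P\setminus\{a\})\cup\{\sigma(a)\}$ is a basis for every $a\in P\setminus O$. Apply this to the truncation to rank $k$, and extend $\sigma$ by the identity on $P\cap O$. This gives Lemma 2. The proofs of Lemma 3, Proposition 1 and Theorem 2 use only these properties of lists and the fact that $f$ is bounded, normalized, monotone and submodular.

Take $\beta=1$ and compute $G$ exactly. To implement Replan, draw $h=\lceil2N^2\varepsilon^{-2}\ln(2n)\rceil$ samples of $S_i$, and return the fitting element with the largest empirical gain.

Each sampled gain lies in $[0,\mathrm{OPT}_1]$. By Hoeffding's maximal inequality, the expected largest absolute estimation error is at most $\mathrm{OPT}_1\sqrt{\ln(2n)/(2h)}$. Hence
$$\mathbb E g_i(b_i)\ge g_i(o_i)-\varepsilon\,\mathrm{OPT}_1/N .$$

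By (10), $U_k\ge(1-\varepsilon)\mathrm{OPT}_k$. Proposition 1(a) allows randomized rules, so the proof of Theorem 2 gives the ratio $1-1/e-2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

**Proof of Theorem 3.** For each $k$, fix an optimal list $(o^k_1,\dots,o^k_k)$. Run Algorithm 1 with $\beta=1$ and the following rule: in stage $k$, append $o^k_k$ and use $b_i=o_i^k$ for every replacement. By (10), $D\ge\mathrm{OPT}_k$ throughout stage $k$. Proposition 1(a) therefore gives

$$\langle\lambda,z(\lambda)\rangle\ge0,\qquad\text{where } z_k(\lambda)=\mathbb E f(A_k)-\alpha\,\mathrm{OPT}_k .\tag{12}$$

Under this rule the positions evolve independently. Position $i$ ends with $o_i^{s_i}$, where $s_i$ is the stage of its last replacement, or $s_i=i$ if there is none. For $i\le r\le N$,

$$\Pr(s_i\le r)=\exp\Big(-\int_{\tau_{r+1}}^1\frac{\dot p_i}{p_i}\,d\tau\Big)=p_i(\tau_{r+1})=1+\ln\Big(1-\frac{\alpha\Lambda_{r+1}}{\Lambda_i}\Big).$$

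So $z$ is continuous on the compact convex set
$$\Delta_\delta=\Big\{\lambda:\ \sum_k\lambda_k=1,\ \lambda_k\ge\delta/N\text{ for all }k\Big\}.$$

Map $\lambda$ to the Euclidean projection of $\lambda-z(\lambda)$ onto $\Delta_\delta$. By Brouwer's theorem, this map has a fixed point $\lambda^*$. The projection inequality and (12) give
$$\langle\mu,z(\lambda^*)\rangle\ge\langle\lambda^*,z(\lambda^*)\rangle\ge0\qquad\text{for all }\mu\in\Delta_\delta .$$

Choose $\mu$ with mass $\delta/N$ on every coordinate and an additional $1-\delta$ on coordinate $k$. Since each $z_l\le H(X)$, we obtain
$$z_k(\lambda^*)\ge-\frac{\delta\,H(X)}{1-\delta}\qquad\text{for every }k.$$

Let $\delta\to0$, so that $\alpha\to1-1/e$, and pass to a subsequence along which the laws of all $s_i$ converge. The values $\mathbb E f(A_k)$ are polynomials in these laws. In the limit, the $s_i$ are independent and $\mathbb E f(A_k)\ge(1-1/e)\mathrm{OPT}_k$ for all $k$.

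Finally, Lemma 1(b) converts the draw of agent $i$ into a stochastic policy $\pi_i$. This conversion depends only on the law of $s_i$, so the same policies serve every $k$. ∎
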